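\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\bnd}{\operatorname{bnd}}
\newcommand{\crad}{\operatorname{cr}}
\newcommand{\gV}{\mathrm{g}V}
\newcommand{\dgV}{\mathrm{dg}V}
\newcommand{\gW}{\mathrm{g}W}
\newcommand{\dgW}{\mathrm{dg}W}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Communication limits of self-triggered $k$-order coverage
certificates in evenly spread networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
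\maketitle

\begin{abstract}
In self-triggered $k$-order coverage control, an agent keeps inner and
outer approximations of its dominant cell, which certify the centroid
to within a tolerance $\epsilon$. We ask how many messages such a
certificate requires when the other agents move unpredictably under a
speed limit. The results concern planar networks with large $k$, a
density bounded above and below, and a short timestep. The agents must
be evenly spread, and $\epsilon$, measured in cell radii, must exceed
the resolution of that spread, which is $O(k^{-1}\log k)$ for random
placements. In the time needed to cross a cell, the guaranteed-cell
rule of Tabatabai, Ajina and Nowzari uses $\Theta(k^2/\epsilon)$
messages at a typical random placement at rest. The best error-free
protocol uses $\Theta(k/\epsilon)$, so the rule can be improved by a
factor of order $k$ and no more. If the certificate may fail with a
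small probability $\delta$ at each time, every protocol needs
$\Omega(\min\{k/\epsilon,\epsilon^{-2}\log(1/\delta)\})$ messages in
the worst case, even with broadcasts of arbitrary content. A multilevel
random polling protocol matches this up to powers of
$\log(1/\epsilon)$. For fixed $\epsilon$ and $\delta>0$, its cost is
bounded independently of $k$.
\end{abstract}

\section{Introduction}\label{se:intro}

This paper studies how much a mobile agent must communicate in order to
know the region it serves. The setting is $k$-order coverage control, in
which each point of a domain is served by its $k$ nearest agents, for
instance because several sensors are needed to locate a source. The
points served by one agent form its \emph{dominant cell} $W$. The
coverage cost decreases when the agents approach the centroids of their
dominant cells.

Tabatabai, Ajina and Nowzari~\cite{TAN} showed how to carry out this
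descent with outdated information. From old positions and a speed limit,
an agent computes sets $L\subset W\subset U$ that bound the error in its
centroid. It requests new positions when the bound reaches a threshold.
Their simulations show large savings over periodic communication, but
they prove no bound on the number of messages. We determine how this
number grows with $k$ in evenly spread networks, and how far any other
method of maintaining $L$ and $U$ can reduce it.

\paragraph*{Literature review}
Centroidal coverage control was introduced in~\cite{CMKB} and extended to
order $k$ in~\cite{JSAL}. The self-triggered scheme for $k=1$, including
the centroid bound used here, is due to Nowzari and Cort\'es~\cite{NC}.
Later designs save communication through promises about future
motion~\cite{NCP,ATN} or regulate the average update rate~\cite{ZSJM}.
We know of no lower bound in this literature that describes the
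dependence on $k$.

Position queries to entities of bounded speed go back to
Kahan~\cite{Kahan}. Evans and Kirkpatrick~\cite{EK} bound the query
frequency needed to limit the overlap of uncertainty regions, and Evans
and Tabatabaee~\cite{ET} study the uncertainty of centers of moving
points. Our error-free bounds share with this work the principle that an
entity which is not queried could have moved. Sampling for range counts
of moving points is treated in~\cite{DKK} for trajectories of bounded
description complexity, a restriction that we do not make.

The closest complexity results concern distributed tracking. Following
the sum $N$ of $k\le\epsilon^{-2}$ increasing counters to relative error
$\epsilon$ costs $\Theta(k\epsilon^{-1}\log N)$ messages
deterministically~\cite{YZ} and $\Theta(\sqrt k\,\epsilon^{-1}\log N)$
with randomization~\cite{HYZ}. From~\cite{HYZ} we borrow the plan of
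repeating a one-shot problem in which each agent holds one bit. The
answer here is different: when $k\ll\epsilon^{-2}$, our lower bound rules
out a saving of $\sqrt k$. Our randomized protocol applies the multilevel
Monte Carlo idea of Heinrich~\cite{Heinrich} and Giles~\cite{Giles} to
polling times. Our analysis of the rule of~\cite{TAN} rests on the
smallness of $k$-order Voronoi cells. For Poisson points, the expected
edge length of these cells was computed in~\cite{EN}.

\paragraph*{Statement of contributions}
Lengths are scaled so that a dominant cell has diameter of order one, and
the speed limit is one. We assume that $k$ is large, the density is
bounded above and below, the agents are evenly spread in the sense of
Definition~\ref{de:regular}, and the parameters satisfy~\eqref{eq:range}.
Messages are counted per unit time, for the certificate of one agent.

First, the rule of~\cite{TAN} with threshold $\epsilon$ uses
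$\Theta(k^2/\epsilon)$ messages at a typical Poisson placement at rest,
provided the timestep is at most $\epsilon/k$
(Proposition~\ref{pr:rule}). Second, the optimal error-free rate is
$\Theta(k/\epsilon)$. For request-response protocols, this many messages
are needed even if no agent moves. Third, with failure probability
$\delta$ the optimal worst-case rate is
\[
 \min\Big\{\frac{k}{\epsilon},\ \frac{\log(1/\delta)}{\epsilon^2}\Big\}
\]
up to a factor $O(\log^3(1/\epsilon))$ (Theorems~\ref{th:upper}
and~\ref{th:lower}). The lower bound holds from every initial
configuration that is evenly spread with a margin, and it covers
event-triggered broadcasting as well as requests. Thus the growth of the
cost with $k$ comes from insisting on certainty.

Finally, discarding the certificate does not remove the factor $k$.
Consider a deterministic request-response controller that never steps
away from its centroid. If it is within $\epsilon$ of the centroid and its
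neighbors move at no more than half speed, it cannot move unless it has
had $\Omega(k)$ replies in the last $O(\epsilon)$ time
(Proposition~\ref{pr:safe}).

The lower bounds apply to methods that, like~\cite{TAN}, treat the motion
of other agents as unknown. They do not apply to methods that rely on
promises or on predicting the control laws of neighbors.

\paragraph*{Organization}
Section~\ref{se:pre} collects notation and standard inequalities, and
Section~\ref{se:statement} defines the model. Section~\ref{se:partition}
develops the geometry and analyzes guaranteed cells.
Section~\ref{se:design} gives the protocols, Section~\ref{se:lower} proves
the lower bounds, and Section~\ref{se:conclusions} lists what remains
open.

\section{Preliminaries}\label{se:pre}

\subsection{Basic geometric notions}

We write $B(p,r)$ and $\overline B(p,r)$ for open and closed discs, and
$|X|$ for the area of a planar set or the size of a set of agents. Let
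$S$ be a convex polygon with density $\phi$. A measurable set $X\subset S$
has mass $M_X=\int_X\phi$, centroid $C_X=M_X^{-1}\int_Xq\phi(q)\,dq$ and
circumradius $\crad(X)$. If $X\subset Y$ and $0<M_X<M_Y$, then
\begin{equation}\label{eq:centroid}
 C_Y-C_X=\frac{M_{Y\setminus X}}{M_Y}\,\big(C_{Y\setminus X}-C_X\big).
\end{equation}
For $L\subset W\subset U$ with $M_L>0$, this gives the bound of~\cite{NC},
\begin{equation}\label{eq:bnd}
 \norm{C_W-C_L}\le\bnd(L,U):=2\crad(U)\Big(1-\frac{M_L}{M_U}\Big).
\end{equation}

\subsection{Probabilistic inequalities}

Besides Chernoff bounds, we use four standard facts, in which $c$ and $K$
are positive absolute constants.

\emph{(F1)} A sum of independent centered variables, each bounded by $b$
in absolute value and with total variance at most $v$, exceeds $s$ in
absolute value with probability at most $2\exp(-s^2/(2v+2bs/3))$. This is
Bernstein's inequality~\cite{BLM}.

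\emph{(F2)} If $X$ is a sum of $s\ge1$ independent fair bits and
$0\le b\le s/2$, then $\Pr(X\ge s/2+b)\ge c\exp(-Kb^2/s)$. This follows
from Stirling's formula.

\emph{(F3)} Differences of two discs cut out $O(m^6)$ subsets of $m$ given
points. Attach independent random bits $x_j$ to the points, and let
$\ell\ge1$. With probability at least $1-\exp(-\ell)$, all these subsets
$A$ satisfy $|\sum_{j\in A}(x_j-\mathbb Ex_j)|\le K\sqrt{m\ell}$. This is
the chaining bound for classes of bounded VC dimension, combined with the
bounded differences inequality~\cite{BLM}.

\emph{(F4)} Suppose a randomized procedure inspects independent bits
adaptively and decides whether their common mean is $1/2$ or
$1/2+\gamma$, where $0<\gamma\le1/4$. Suppose its error probability is at
most $\alpha$ in both cases. Then, when the mean is $1/2$, it inspects at
least $\log(1/(4\alpha))/(4\gamma^2)$ bits on average. This follows from
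the chain rule for relative entropy and the Bretagnolle--Huber
inequality~\cite{LS}.

\section{Problem statement}\label{se:statement}

\subsection{Dominant cells}

Agents $0,1,\dots,n$ have positions $p_0,\dots,p_n\in S$. We study the
information needed by agent~$0$. Let $\mu$ be the counting measure of
$p_1,\dots,p_n$, and put
\[
 B_q=B(q,\norm{q-p_0}),\qquad N(q)=\mu(B_q).
\]
Thus $N(q)$ counts the agents that are closer to $q$ than agent~$0$ is.
The dominant cell of agent~$0$ is
\[
 W=\{q\in S\mid N(q)<k\}.
\]
We use the same definitions when $\mu$ has fractional weights.

\subsection{Evenly spread configurations}

The unit of length is chosen so that there are about $k$ agents per unit
area near $p_0$. Fix $\Lambda\ge8$ and assume $1/\Lambda\le\phi\le\Lambda$.
From now on, $c$ and $K$ are positive constants that depend only on
$\Lambda$ and may change between occurrences. Numbered constants keep
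their values.

\begin{definition}\label{de:regular}
The measure $\mu$, or the configuration, is \emph{regular} with slack $a$
if $Q=\overline B(p_0,10\Lambda)$ lies in $S$ and
\begin{equation}\label{eq:regular}
 k|A|/\Lambda-a\le\mu(A)\le\Lambda k|A|+a
\end{equation}
for every $A=B\setminus B'$, where $B,B'\subset Q$ are open, closed or
empty discs. It is \emph{strictly regular} if, for the same sets $A$,
\eqref{eq:regular} holds with $\Lambda/4$ and $a/4$ in place of $\Lambda$
and $a$.
\end{definition}

A square lattice with $k$ points per unit area is strictly regular for
$a\ge K\sqrt k$, because $O(\sqrt k)$ lattice squares meet the boundary of
$A$. A Poisson process of intensity $k$ is strictly regular for
$a\ge K\log k$, with probability tending to one. To see this, approximate
each $A$ from inside and outside, to within area $1/k$, by members of a
fixed family of $k^{O(1)}$ sets, and apply Chernoff bounds.

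Throughout the paper $k\ge2$. The slack $a$, tolerance $\epsilon$,
timestep $\Delta t$ and failure probability $\delta$ satisfy
\begin{equation}\label{eq:range}
\begin{gathered}
 a\ge K_0\log k,\qquad K_0\,a/k\le\epsilon\le1/K_0,\\
 \Delta t\le\epsilon/K_0,\qquad 0\le\delta\le1/K_0 .
\end{gathered}
\end{equation}
The large constant $K_0=K_0(\Lambda)$ is chosen last, and no other
constant depends on it. These conditions force $k$ to be large.

\subsection{Agent motion and communication}

Time runs over the nonnegative multiples of $\Delta t$. A motion of all
the agents is \emph{admissible} if each agent moves by at most $\Delta t$
per timestep and the configuration is always regular. The motion is fixed
independently of any random choices of the protocol.

A \emph{protocol} runs finitely many instantaneous rounds at each
timestep. In a round, each agent either stays silent or sends one message
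of arbitrary length, which everyone hears. Its action may depend on its
own positions so far, on the earlier rounds and on a shared random seed.
Agent~$0$ then produces an output from the information it has.

In a \emph{polling protocol}, the only messages are requests and replies.
A request from agent~$0$ names a set of agents and a radius. Each named
agent within that radius of $p_0$ replies with its current position. This
includes the request-response model of~\cite{TAN}.

A protocol \emph{maintains a certificate} with error $\delta$ if, for each
admissible motion and each time, it outputs sets satisfying
\[
 L\subset W\subset U\subset S,\qquad \bnd(L,U)\le\epsilon
\]
with probability at least $1-\delta$. It \emph{tracks the centroid} with
error $\delta$ if it instead outputs a point within $\epsilon$ of $C_W$
with that probability. By~\eqref{eq:bnd}, a certificate provides such a
point. The \emph{rate} of a protocol from a configuration $P$ is
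\[
 \limsup_{T\to\infty}\frac1T\,
 \sup\ \mathbb E[\text{messages sent up to time }T],
\]
where the supremum is over the admissible motions that start at $P$.

\begin{problem}\label{pb:main}
Find the least rate at which a certificate can be maintained with error
$\delta$, and compare it with the rate obtained from the guaranteed cells
of~\cite{TAN}.
\end{problem}

\section{Dominant cells with uncertain information}\label{se:partition}

In this section $p_0=0$. Put $r_0=1/(4\Lambda)$.

\subsection{Counts and distances}

The function $N$ is nondecreasing along rays from the origin. For a unit
vector $u$, let $\rho(u)=\sup\{s\mid su\in W\}$. The next lemma converts
errors in $N$ into errors in $W$.

\begin{lemma}\label{lm:geometry}
Let $\mu$ be regular.
\begin{enumerate}
\item $\overline B(0,r_0)\subset W\subset B(0,\Lambda)$.
\item For $\norm q,\norm{q'}\le5\Lambda$,
\[
 |N(q)-N(q')|\le Kk\norm{q-q'}+a .
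\]
\item For $0\le s\le5\Lambda$ and $D=|s-\rho(u)|$,
\[
 ckD-2a\le|N(su)-k|\le KkD+2a .
\]
Hence the part of $B(0,5\Lambda)$ where $|N-k|\le b$ has area at most
$K(b+a)/k$.
\item Take a circle of radius at most $2\Lambda$ centered in
$\overline B(0,2\Lambda)$. The points within distance $w\le1$ of it have
$\mu$-measure at most $Kkw+a$.
\item If $\mu'$ is also regular and $|N-N'|\le b$ on $B(0,\Lambda)$, then
$\norm{C_W-C_{W'}}\le K(b+a)/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le s\le s'\le5\Lambda$, the discs $B_{su}\subset B_{s'u}$ lie in
$Q$. Their difference has area $\alpha=\pi(s'^2-s^2)$, so
\begin{equation}\label{eq:ray}
 k\alpha/\Lambda-a\le N(s'u)-N(su)\le\Lambda k\alpha+a .
\end{equation}
Taking $s=0$ gives $N(r_0u)<k<N(\Lambda u)$, which is (i). The set
$B_q\setminus B_{q'}$ has area at most $4\pi\norm q\norm{q-q'}$, which
gives (ii).

Letting $s\uparrow\rho(u)$ and $s'\downarrow\rho(u)$ in~\eqref{eq:ray}
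shows that $|N(\rho(u)u)-k|\le a$. Now apply~\eqref{eq:ray} to $s$ and
$\rho(u)$, whose sum lies in $[r_0,6\Lambda]$. This proves the inequalities
in (iii), and the area bound follows in polar coordinates.

Part (iv) is~\eqref{eq:regular} for an annulus. For (v), note that
$|N-k|\le b$ on the symmetric difference of $W$ and $W'$. Use (iii) to
bound its area, and compare both cells with $W\cap W'$ by means
of~\eqref{eq:centroid} and (i).
\end{proof}

Part (i) and the bounds on $\phi$ show that, whenever
$L\subset W\subset U$,
\begin{align}
 \bnd(L,U)&\ge c\min\{1,|U\setminus L|\},\label{eq:bndlow}\\
 \bnd(L,U)&\le K|U\setminus L|
 \quad\text{if }U\subset B(0,\Lambda).\label{eq:bndup}
\end{align}

\subsection{The cost of $k$-order guaranteed cells}

Suppose the stored positions are $r$ time units old. Agent $j\ne0$ is then
known to lie in a closed disc $D_j$ of radius $r$, and $D_0=\{p_0\}$. For a
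set $I$ of $k$ agents, the guaranteed cell $\gV_I$ of~\cite{TAN} consists
of the $q\in S$ with
\[
 \max_{x\in D_i}\norm{q-x}\le\min_{y\in D_j}\norm{q-y}
 \quad\text{for all }i\in I,\ j\notin I .
\]
Exchanging the maximum and the minimum defines $\dgV_I$. For $r=0$, both
equal the $k$-order Voronoi cell $V_I$, which is a convex polygon. The sets
$\gW$ and $\dgW$ are the unions of $\gV_I$ and $\dgV_I$ over $I\ni0$.

The \emph{guaranteed-cell rule} computes these sets from its last poll, and
polls again whenever $\bnd(\gW,\dgW)\ge\epsilon$. In~\cite{TAN} the
threshold is the larger of a design parameter and $\norm{p_0-C_{\gW}}$.
Here $\epsilon$ stands for the threshold in force. We let each poll reach
all agents within $4\Lambda$, so that it has between $k$ and $Kk$ replies.
The search with growing radius in~\cite{TAN} also collects at least $k$
replies.

The set $\gW$ omits a neighborhood of every $k$-order Voronoi edge inside
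$W$, although crossing such an edge changes only the partners of
agent~$0$. The next result measures this loss.

\begin{proposition}\label{pr:rule}
Assume~\eqref{eq:range} and $\Delta t\le\epsilon/k$, and let all agents
rest at distinct positions.
\begin{enumerate}
\item If the configuration is regular, the guaranteed-cell rule sends at
least $ck^2/(a\epsilon)$ messages per unit time.
\item If the agents other than $0$ form a Poisson process of intensity $k$
in $S\supset Q$, then with probability at least $0.9$ the configuration is
strictly regular and the rule sends between $ck^2/\epsilon$ and
$Kk^2/\epsilon$ messages per unit time.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the configuration be regular. The cells $V_I$ with $0\in I$ tile $W$
and do not meet the boundary of $S$. For $q\in W$, let $\eta(q)$ be the
distance from $q$ to the boundary of its cell, and put
\[
 F(t)=|\{q\in W\mid\eta(q)<t\}| .
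\]
The function $F$ is concave and $F(0)=0$. Indeed, its derivative is the
total perimeter of the inner parallel sets of the convex cells, which is
nonincreasing.

If $0\in I$ and $q\in\gV_I\setminus\{0\}$, then
$\norm{q-p_i}+r\le\norm{q-p_j}$ for all $i\in I$ and $j\notin I$. Hence
$\eta(q)\ge r/2$, and so $|W\setminus\gW|\ge F(r/2)$. Suppose that
$F(t_*)\ge c$ for some $t_*\ge1/k$. Concavity and~\eqref{eq:bndlow} give
\[
 \bnd(\gW,\dgW)\ge c\min\{1,r/t_*\}.
\]
Polls are then at most $K\epsilon t_*+\Delta t$ apart, and the rule sends
at least $ck/(\epsilon t_*)$ messages per unit time.

(i) Let $q_1,q_2$ be interior points of the same cell, at distance $t$. Let
$B_1,B_2$ be the smallest closed discs centered at these points that
contain $k$ agents. They contain the same agents, and by~\eqref{eq:regular}
their radii lie in $[c,\Lambda]$. If $B_1$ is the larger disc, then
$B_1\setminus B_2$ has area at least $ct$ and contains no agent.
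By~\eqref{eq:regular}, $t\le Ka/k$. We may therefore take $t_*=Ka/k$.

(ii) The configuration is strictly regular with probability at least
$0.99$. In that event, the $k$ nearest Poisson points of any
$q\in B(0,\Lambda)$ lie in $B(0,2\Lambda)$. We may thus compute with a
process on the whole plane. For fixed $q$, let $R_1<R_2<\cdots$ be the
distances from $q$ to its points. The increments of $\pi kR_j^2$ are
independent exponential variables of mean one, and the directions $u_j$ of
the points are independent and uniform.

If $q\in W$, its cell lies on one side of the bisector of the $(k-1)$th and
$k$th points. These points are at least $R_{k-1}\norm{u_k-u_{k-1}}$ apart,
so
\[
 \eta(q)\le\frac{R_k^2-R_{k-1}^2}{2R_{k-1}\norm{u_k-u_{k-1}}}.
\]
For a suitable $K$, the right side is less than $K/k$ with probability at
least $0.99$. By Markov's inequality, with probability at least $0.98$ this
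holds on half of $B(0,r_0)$. We may then take $t_*=K/k$, which proves the
lower bound.

For the upper bound, let $q\in\dgW$. Fewer than $k$ polled agents lie in
$B(q,\norm q-r)$. These discs grow along rays and contain more than $k$
polled agents when $\norm q=\Lambda$. Hence $\norm q<\Lambda$, and
Lemma~\ref{lm:geometry}(iv) gives $N(q)\le k+Kkr+a$. If also $q\notin\gW$,
then $R_k<\norm q+r$ or $R_k-R_{k-1}<2r$. In the first case
$N(q)\ge k-Kkr-a$, and by Lemma~\ref{lm:geometry}(iii) such points cover an
area of at most $K(r+a/k)$. For each $q$, the second case has probability
at most
\[
 \pi k\,\mathbb E[4rR_{k-1}+4r^2]\le Kkr .
\]
So for a given $r\le1$, with probability at least $0.99$ it covers an area
of at most $Kkr$. By~\eqref{eq:bndup}, we then have
$\bnd(\gW,\dgW)\le K(kr+a/k)$ at all ages up to $r$. This is less than
$\epsilon$ for $r=c\epsilon/k$, so polls are at least $c\epsilon/k$ apart.
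\end{proof}

Part (i) gives at least $ck^{3/2}/\epsilon$ messages for the square lattice
when $\epsilon\ge K K_0k^{-1/2}$. If $\phi$ is constant, a lattice agent is
at the centroid of its dominant cell by symmetry. The loss therefore also
affects agents that are already in position.

\section{Polling protocols}\label{se:design}

Both protocols below bound the number of agents in $B_q$ without
determining which agents they are.

\begin{theorem}\label{th:upper}
Assume~\eqref{eq:range}. From every regular configuration, a deterministic
polling protocol maintains a certificate without error at rate at most
$Kk/\epsilon$. For $\delta>0$, a randomized polling protocol maintains a
certificate with error $\delta$ at rate at most
\[
 \frac{K}{\epsilon^2}\,\log^2\frac1\epsilon\,\log\frac1{\epsilon\delta}.
\]
\end{theorem}

Let $\tau$ be a multiple of $\Delta t$ in $[c_0\epsilon/2,c_0\epsilon]$,
where $c_0$ is a small constant. By~\eqref{eq:range}, $a\le k\tau$. Suppose
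agent~$0$ knows functions $N^\pm$ with
\begin{equation}\label{eq:sandwich}
 N^-\le N\le N^+\le N^-+Kk\tau\quad\text{on }B(p_0,\Lambda).
\end{equation}
Within this disc it outputs $L=\{N^+<k\}$ and $U=\{N^-<k\}$. Then
$L\subset W\subset U$, and $|N-k|\le Kk\tau$ on $U\setminus L$.
Lemma~\ref{lm:geometry}(iii) and~\eqref{eq:bndup} give
$\bnd(L,U)\le K\tau$. The constant in~\eqref{eq:sandwich} will not depend
on $c_0$, so we can choose $c_0$ to make this at most $\epsilon$. It
remains to obtain~\eqref{eq:sandwich}.

\subsection{Deterministic polling}

Every $\tau$ time units, agent~$0$ polls all agents within $4\Lambda$. The
others cannot reach any $B_q$ with $q\in B(p_0,\Lambda)$ before the next
poll. Let $N^-(q)$ count the uncertainty discs $D_j$ contained in $B_q$,
and let $N^+(q)$ count those that meet $B_q$. A disc counted by $N^+$ but
not by $N^-$ has its center within $\tau$ of the boundary of $B_q$. So
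Lemma~\ref{lm:geometry}(iv), applied at the time of the poll,
gives~\eqref{eq:sandwich}. The rate is at most $Kk/\tau$, which proves the
first claim of Theorem~\ref{th:upper}.

\subsection{Multilevel random polling}

A fresh sample of about $\epsilon^{-2}$ agents every $\tau$ time units
would cost about $\epsilon^{-3}$. We do better by estimating the changes in
the counts. Few agents cross a given circle in a short time, so short
intervals need only small samples.

Choose $h$ with $1/2<2^h\tau\le1$, and divide time into epochs of length
$2^h\tau$. Within an epoch, \emph{slot} $s\in\{0,\dots,2^h-1\}$ is the
instant $s\tau$, and $p_j[s]$ is the position of agent $j$ at that instant.
An interval of \emph{level} $l$ has the form
$[i2^l,(i+1)2^l]\subset[0,2^h-1]$, with integers $i,l\ge0$. Put
\[
 \beta=\frac{K_*h}{k\tau^2}\log\frac1{\epsilon\delta},\qquad
 f_l=\min\{1,\beta2^l\tau\},
\]
and $f=\min\{1,\beta\}$, where $K_*$ is a large constant.

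A \emph{test disc} is an open disc whose center lies in
$(\tau\mathbb Z)^2\cap B(p_0[0],\Lambda+2)$ and whose radius lies in
$\tau\mathbb Z\cap(0,\Lambda+1]$. There are at most $K\tau^{-3}$ test
discs. They stay within $4\Lambda$ of agent~$0$ during the epoch, so a
named agent that does not answer a request of radius $4\Lambda$ lies in
none of them. The protocol is given in Algorithm~\ref{al:multi}.

\begin{algorithm}[ht]
\caption{Multilevel polling during one epoch}\label{al:multi}
{\small All samples are independent. All requests have radius $4\Lambda$.
\begin{algorithmic}[1]
\STATE Draw a set $A$ by including each agent with probability $f$. Poll it
at slot $0$. For every test disc $B$, set
\[
 Y(B)=f^{-1}\textstyle\sum_{j\in A}\mathbf 1_B(p_j[0]).
\]
\STATE For each interval $I=[s,s']$ of level $l$, draw a set $A_I$ by
including each agent with probability $f_l$. Poll it at slots $s$ and $s'$,
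and set
\[
 Y_I(B)=f_l^{-1}\textstyle\sum_{j\in A_I}
 \big(\mathbf 1_B(p_j[s'])-\mathbf 1_B(p_j[s])\big).
\]
\STATE At slot $s$, split $[0,s]$ into intervals $I$ of distinct levels
according to the binary expansion of $s$. Set
\[
 \widehat\mu_s(B)=Y(B)+\textstyle\sum_IY_I(B).
\]
\end{algorithmic}}
\end{algorithm}

\begin{proof}[Proof of the second claim of Theorem~\ref{th:upper}]
Fix a slot $s$ and a test disc $B$. By telescoping, the mean of
$\widehat\mu_s(B)$ is the true count $\mu_s(B)$ at slot $s$. The error is a
sum of independent centered terms, one for each agent and each sample used.
Samples drawn with probability one contribute no error. All other terms are
at most $1/(\beta\tau)$ in absolute value.

An agent contributes to an interval of level $l$ only if it starts within
$2^l\tau$ of the boundary of $B$. By Lemma~\ref{lm:geometry}(iv), there are
at most $Kk2^l\tau$ such agents. Hence each $Y_I(B)$ has variance at most
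$Kk/\beta$, and so does $Y(B)$. The total variance is at most $Khk/\beta$,
and (F1) gives
\[
 \Pr\big(|\widehat\mu_s(B)-\mu_s(B)|>k\tau\big)
 \le2\exp(-c\beta k\tau^2/h).
\]
There are at most $K\tau^{-4}$ pairs $(s,B)$. For large $K_*$, all the
errors in the epoch are therefore at most $k\tau$ with probability at least
$1-\delta$.

Now take any time in the epoch, and let $s$ be the latest slot. Given
$q\in B(p_0,\Lambda)$, round the center and the radius of $B_q$, each by at
most $\tau$, to get a test disc $B$. An agent counted in just one of $N(q)$
and $\mu_s(B)$ was within $3\tau$ of the boundary of $B$ at slot $s$. There
are at most $Kk\tau$ such agents. Thus
$N^\pm(q)=\widehat\mu_s(B)\pm Kk\tau$ satisfy~\eqref{eq:sandwich}.

Level $l$ has at most $2^{h-l}$ intervals, each of which causes at most
$Kkf_l$ replies on average. Each level, and also the set $A$, therefore
costs at most $K\beta k$ replies. There are at most $K/\tau$ requests. An
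epoch lasts more than $1/2$, so the rate is at most $K(h\beta k+1/\tau)$.
Since $h\le K\log(1/\epsilon)$, the claim follows.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} also holds when the motion reacts to earlier
outputs, as long as it stays admissible. A sample affects no output before
the right end of its interval. Given the samples that end earlier, the
positions at both ends of the interval are therefore fixed and independent
of this sample. The exponential moment bound behind (F1) can then be
applied to the intervals in step~3 one at a time, from last to first. We do
not claim that a coverage controller preserves regularity.
\end{remark}

\section{Lower bound analysis}\label{se:lower}

The following theorem, with $\log(1/0)=\infty$, completes our answer to
Problem~\ref{pb:main}. It holds even if all agents know the initial
configuration and agent~$0$ never moves.

\begin{theorem}\label{th:lower}
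Assume~\eqref{eq:range}, and let $P$ be strictly regular.
\begin{enumerate}
\item Every protocol that maintains a certificate with error $\delta$ has
rate from $P$ at least
\[
 c\,\min\{k/\epsilon,\ \epsilon^{-2}\log(1/\delta)\}.
\]
\item If $\delta=0$ or $\delta\ge\exp(-\epsilon^2k)$, the same bound holds
for every protocol that only tracks the centroid.
\item A polling protocol that tracks the centroid with $\delta=0$ almost
surely receives at least $ck/\epsilon$ replies per unit time when all
agents rest at $P$.
\end{enumerate}
\end{theorem}

The convergence proof in~\cite{TAN} uses the certificate to ensure that
\begin{equation}\label{eq:safe}
 \norm{p_0(t+\Delta t)-C_{W(t)}}\le\norm{p_0(t)-C_{W(t)}} .
\end{equation}
Consider any deterministic polling protocol whose outputs are the steps of
agent~$0$, taken within the speed limit. Call it \emph{safe}
if~\eqref{eq:safe} holds at all times, for every motion of the other agents
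that obeys the speed limit. It need not keep a certificate, and it may wait
as long as it likes.

\begin{proposition}\label{pr:safe}
There is a constant $K_s$ with the following property.
Assume~\eqref{eq:range}, and suppose a safe protocol makes a nonzero step
at a time $t\ge K_s\epsilon$ when the configuration is strictly regular and
$\norm{p_0-C_W}\le\epsilon$. If the other agents had speed at most $1/2$
during $[t-K_s\epsilon,t]$, then at least $ck$ of them replied during that
interval.
\end{proposition}

The proofs let about $k$ agents on one side of agent~$0$ choose
independently whether to retreat from it. A retreat can only enlarge $W$,
and only on that side, so the effects of different agents cannot cancel.

\subsection{A family of retreats}

Let $\mu$ be strictly regular, with $p_0=0$. Fix a unit vector $e$ with
$C_W\cdot e\le r_0/16$. Let $G=\overline B(r_0e,g)$, where
$g\le r_0^2/(32\Lambda)$ is a small constant chosen below.

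We select a set $\MM$ of $m\ge\mu(G)/4$ \emph{mobile} agents in $G$ such
that every set $A$ of Definition~\ref{de:regular} contains at least
$\mu(A)/4-a/2$ agents outside $\MM$. To obtain it, select each agent of $G$
with probability $1/2$. Among $s$ given agents of $G$, fewer than $s/4$ are
left unselected with probability at most $\exp(-s/8)$, and the same holds
for the selected ones. Only the subsets with $s\ge a\ge K_0\log k$ matter,
and by (F3) there are at most $Kk^6$ of them. A union bound shows that
$\MM$ exists.

For $d\in[0,1]$ and $x\in[0,1]^{\MM}$, form $\mu_x$ from $\mu$ by moving
weight $x_j$ from $p_j$ to $(1+d)p_j$, for each $j\in\MM$. Then
\[
 \mu(A)/4-a/2\le\mu_x(A)\le\mu(A)+\mu\big(A/(1+d)\big).
\]
Since $\mu$ is strictly regular, every $\mu_x$ is regular. Write $N_x$,
$W_x$, $\rho_x$ and $C(x)$ for its count, cell, radial function and
centroid. A point $p$ lies in $B_q$ exactly when $2q\cdot p>\norm p^2$.
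Hence
\begin{equation}\label{eq:linear}
 N_x=N-\sum_{j\in\MM}x_j\mathbf 1_{T_j},
\end{equation}
where $T_j$ is the strip
\[
 T_j=\{q\mid\norm{p_j}^2<2q\cdot p_j\le(1+d)\norm{p_j}^2\}.
\]
Equivalently, $q\in T_j$ means that $p_j\in B_q\setminus B_{q/(1+d)}$.

We have $|N_x-N|\le m\le\pi\Lambda kg^2+a$. By
Lemma~\ref{lm:geometry}(v), we can fix $g$ so small that
\begin{equation}\label{eq:side1}
 C(x)\cdot e\le r_0/8\quad\text{for all }x\text{ and }d .
\end{equation}
With $g$ fixed, $ck\le m\le Kk$. For $j\in\MM$ we have
$3r_0/4\le\norm{p_j}\le5r_0/4$. So every $q\in T_j\cap B(0,\Lambda)$
satisfies
\begin{equation}\label{eq:side2}
 q\cdot e\ge\frac{\norm{p_j}^2/2-\Lambda g}{r_0}\ge\frac{r_0}4 .
\end{equation}

For $J\subset\MM$, let $\sigma_J=\sum_{j\in J}\mathbf 1_{T_j}$. The next
lemma shows that any half of the mobile agents has a strong influence on a
fixed fraction of a thin layer around the cell.

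\begin{lemma}\label{lm:strips}
There are constants $c_1\le1\le K_1$ with the following property. Let
$\epsilon\le d\le1$, $0<w\le c_1d$, $x\in[0,1]^{\MM}$ and $|J|\ge m/2$. Then
there is a set $E\subset B(0,2\Lambda)$ with $|E|\ge c_1w$ on which
\[
 k\le N_x\le k+K_1kw+2a\quad\text{and}\quad\sigma_J\ge c_1kd .
\]
\end{lemma}

\begin{proof}
Let $Z=\{su\mid\norm u=1,\ \rho_x(u)<s\le\rho_x(u)+w\}$. Its area is at most
$Kw$. By Lemma~\ref{lm:geometry}(iii), the bounds on $N_x$ hold throughout
$Z$.

Fix $j\in J$. The strip $T_j$ has width at least $dr_0/4$, and its middle
line is at distance $(1+d/2)\norm{p_j}/2<r_0$ from the origin. This line
meets $W_x$ and leaves it, so it contains a boundary point $z$ of $W_x$. We
have $r_0\le\norm z\le\Lambda$, and Lemma~\ref{lm:geometry}(ii) gives
$|N_x(z)-k|\le a$.

Let $u$ be a unit vector at angle at most $\theta d$ from $z$, where
$\theta$ is a small constant. Parts (ii) and (iii) of
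Lemma~\ref{lm:geometry} give, in turn,
\begin{align*}
 \big|N_x(\norm zu)-k\big|&\le Kk\theta d+2a,\\
 \big|\rho_x(u)-\norm z\big|&\le K(\theta d+a/k).
\end{align*}
The points of $Z$ in these directions are thus within
$K(\theta d+a/k+w)$ of $z$. Since $a/k\le d/K_0$, this is less than
$dr_0/8$ when $\theta$ and $c_1$ are small. These points then lie in $T_j$,
so $|Z\cap T_j|\ge2\theta r_0dw$.

Summing over $J$ gives $\int_Z\sigma_J\ge ckdw$. On the other hand, for
$q\in Z$,
\[
 \sigma_J(q)\le\mu\big(B_q\setminus B_{q/(1+d)}\big)\le Kkd .
\]
Let $E=\{q\in Z\mid\sigma_J(q)\ge c_1kd\}$. Splitting the integral over $E$
and $Z\setminus E$ gives $cw\le K|E|+Kc_1w$, with $c$ and $K$ independent
of $c_1$. So $|E|\ge c_1w$ if $c_1$ is small enough.
\end{proof}

\begin{lemma}\label{lm:shift}
There is a constant $c_2\le1$ with the following property. Let $x$ and
$y=x+\gamma\mathbf 1_J$ lie in $[0,1]^{\MM}$, where $|J|\ge m/2$ and
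$\gamma d\ge\epsilon$. Then
\[
 \big(C(y)-C(x)\big)\cdot e\ge c_2\gamma d .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:strips} with $w=c_1\gamma d/(2K_1)$. On $E$ we have
$N_x\ge k$, while
\[
 N_y=N_x-\gamma\sigma_J\le k+2a-c_1k\gamma d/2<k .
\]
By~\eqref{eq:linear}, $W_x\subset W_y$, and $W_y\setminus W_x$ lies in the
union of the strips. This difference contains $E$, so its mass is at least
$c\gamma d$. Now use~\eqref{eq:centroid} with~\eqref{eq:side1}
and~\eqref{eq:side2}.
\end{proof}

\subsection{From messages to inspected bits}

Fix $d\in[\epsilon,1]$, and divide time into windows of length
$2\lceil d/\Delta t\rceil\Delta t\le4d$. In each window, every mobile agent
receives a new independent fair bit $x_j$. If $x_j=1$, the agent follows
$\lambda(t)p_j$, where $\lambda$ rises linearly from $1$ to $1+d$ at the
midpoint of the window and then returns linearly to $1$. All other agents
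rest. Every such motion is admissible, and the measure at the midpoint is
$\mu_x$.

Silence can carry information, but the next lemma shows that it saves at
most a factor of two on these motions.

\begin{lemma}\label{lm:tree}
Fix a window, the seed, and the bits of all earlier windows. There is a
procedure that inspects bits of $x$ one at a time and determines the output
of agent~$0$ at the midpoint. The expected number of inspections is at most
twice the expected number of messages in the window.
\end{lemma}

\begin{proof}
Simulate the rounds up to the midpoint. In each round, go through the mobile
agents whose bits have not been inspected. Inspect $x_j$ if, given the
earlier rounds, agent $j$ would send a message for at least one value of
$x_j$. The agents that remain uninspected are silent for both values, so the
round can be simulated.

Each choice depends only on the bits already inspected. Conditionally on
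those, the remaining bits are independent and fair. Each inspection of a bit
$x_j$ is therefore followed, with conditional probability at least $1/2$, by
a message from agent $j$ in that round.
\end{proof}

Let $J$ be the set of mobile agents left uninspected. If
$\mathbb E[m-|J|]\ge\nu$ in every window, then averaging over the motions
gives
\begin{equation}\label{eq:rate}
 \text{rate}\ge\nu/(8d).
\end{equation}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $e$ with $C_W\cdot e\le0$. We use constants $K_2$, $K_3$ and $K_4$,
each large in terms of the preceding ones.

\emph{Step 1: the centroid without error.}
Take $d=3\epsilon/c_2$. For almost every seed, the output at a given
midpoint is correct for all of the finitely many bit patterns. Suppose the
procedure ended with $|J|\ge m/2$. Setting all the bits in $J$ to $0$, or
all to $1$, would give the same output. By Lemma~\ref{lm:shift}, the two
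centroids are at least $3\epsilon$ apart, which is a contradiction. So
$|J|<m/2$, and~\eqref{eq:rate} proves (ii) for $\delta=0$.

For (iii), let all bits in all windows be $0$. In a polling protocol, an
agent that would reply from $\lambda(t)p_j$ also replies from the closer
point $p_j$. Every inspected agent therefore replies, which gives more than
$m/2$ replies per window.

\emph{Step 2: certificates with small error.}
Put $\ell=\min\{\log(1/\delta),\epsilon k\}$. We must show that the rate is
at least $c\ell/\epsilon^2$. Increasing $\delta$ if necessary, we may assume
that $\delta=\exp(-\ell)$, which is still at most $1/K_0$. In this step,
suppose that $\ell\ge K_3\epsilon^2k$, and take
\[
 d=K_3\epsilon^2k/\ell\in[K_3\epsilon,1],\qquad w=K_2\epsilon\le c_1d .
\]
By~\eqref{eq:bndlow}, we can choose $K_2$ so that no correct certificate has
$|U\setminus L|\ge c_1w$.

Condition on the seed, the earlier windows and the inspected bits. This
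fixes $J$, $L$ and $U$. We claim that if $|J|\ge m/2$, the output fails with
conditional probability at least $2\delta$.

Let $\bar x$ agree with the inspected bits and equal $1/2$ on $J$. Let $E$
be the set that Lemma~\ref{lm:strips} gives for $\bar x$, $J$ and $w$. If
$E\subset U\setminus L$, the output fails with certainty. Otherwise, pick
$q\in E$ with $q\in L$ or $q\notin U$. By~\eqref{eq:linear},
\[
 N_x(q)=N_{\bar x}(q)-(X-s/2),
\]
where $X$ is a sum of $s=\sigma_J(q)\ge c_1kd$ independent fair bits. With
probability at least $1/2$ we have $X\le s/2$, and then $q\notin W_x$. This
settles the case $q\in L$.

For the case $q\notin U$, put $b=(K_1K_2+1)\epsilon k$, so that
$N_{\bar x}(q)<k+b$. If $X\ge s/2+b$, then $q\in W_x$ and the output fails.
For large $K_3$ we have $s\ge c_1K_3\epsilon k\ge2b$, and
\[
 \frac{b^2}{s}\le\frac{(K_1K_2+1)^2}{c_1K_3}\,\ell .
\]
By (F2), for large $K_3$ the failure probability is at least
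$c\exp(-\ell/2)=c\sqrt\delta\ge2\delta$. This proves the claim.

The overall failure probability is at most $\delta$, so
$\Pr(|J|\ge m/2)\le1/2$. Hence $\mathbb E[m-|J|]\ge m/4$, and
by~\eqref{eq:rate} the rate is at least $ck/d\ge c\ell/\epsilon^2$.

\emph{Step 3: the centroid with larger error.}
Now suppose that $\ell<K_3\epsilon^2k$. Then $\ell<\epsilon k$, so $\delta$
was not increased. It suffices to treat protocols that track the centroid.
This covers the remaining cases of both (i) and (ii).

Take $d=1$ and $\gamma=K_4\epsilon\le1/4$. Consider two laws for the bits of
the current window: independent with mean $1/2$, and independent with mean
$1/2+\gamma$. The earlier windows keep their fair bits. Under either law,
let $\bar x=\mathbb Ex$. The sets $\{j\mid q\in T_j\}$ are cut out by
differences of two discs. So by (F3), with probability at least $1-\delta$
we have $|N_x-N_{\bar x}|\le K\sqrt{k\ell}$ everywhere.
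Lemma~\ref{lm:geometry}(v) then gives
\[
 \norm{C(x)-C(\bar x)}\le K\sqrt{K_3}\,\epsilon .
\]
With probability at least $1-2\delta$, the output is therefore within
$(K\sqrt{K_3}+1)\epsilon$ of $C(\bar x)$.

By Lemma~\ref{lm:shift}, the two values of $C(\bar x)$ are at least
$c_2K_4\epsilon$ apart. For large $K_4$, choosing the one nearer to the
output identifies the law with error at most $2\delta$. Apply (F4) to the
procedure of Lemma~\ref{lm:tree}. Under fair bits,
\[
 \mathbb E[m-|J|]\ge\frac{\log(1/(8\delta))}{4\gamma^2}
 \ge\frac{c\ell}{\epsilon^2}.
\]
Inequality~\eqref{eq:rate} with $d=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:safe}]
Put the origin at $p_0(t)$, and let $-e$ be the direction of the step. Since
$C_W\cdot e\le\epsilon\le r_0/16$, we can build $\MM$ from $e$ and the
configuration at time $t$. Take $d=3\epsilon/c_2$ and $K_s=15/c_2$, so that
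$K_s\epsilon=5d$. Let $J$ be the set of mobile agents that did not reply
during $[t-5d,t]$. Suppose that $|J|\ge m/2$.

Choose a timestep $t'\in[t-5d,t-4d]$, and let $\lambda$ rise linearly from
$1$ to $1+d$ on $[t',t]$. On this interval, replace the path of each
$j\in J$ by
\[
 p_j(s)+(\lambda(s)-1)\big(p_j(s)-p_0(s)\big),
\]
where $p_0(s)$ is the original path of agent~$0$. The new paths stay in $S$.
Since $\norm{p_j(s)-p_0(s)}\le1$ on $[t',t]$, their speed is at most
$1/2+3d/2+1/4\le1$.

The agents of $J$ are now at least as far from $p_0(s)$ as before, so they
still do not reply. By induction on the rounds, agent~$0$ receives the same
messages and makes the same steps, including the step at time $t$. By
Lemma~\ref{lm:shift}, the new centroid $C'$ at time $t$ satisfies
$C'\cdot e\ge3\epsilon-\epsilon>0$. A step in direction $-e$ increases the
distance to $C'$, which contradicts~\eqref{eq:safe}. So more than
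$m/2\ge ck$ agents replied.
\end{proof}

\section{Conclusions}\label{se:conclusions}

For evenly spread networks and parameters satisfying~\eqref{eq:range}, an
error-free certificate of a $k$-order dominant cell costs
$\Theta(k/\epsilon)$ messages per crossing time. At a typical Poisson
placement at rest, and with a short timestep, the guaranteed cells
of~\cite{TAN} cost a further factor of order $k$. That factor is removed by
counting the closer agents without identifying them. The remaining factor
$k$ cannot be removed without allowing errors. Once a fixed probability of
error is allowed, the cost is $\epsilon^{-2}$ up to logarithmic factors,
for every $k$ in this range.

Several questions remain open. For $\delta>0$, our upper and lower bounds
differ by up to $\log^3(1/\epsilon)$. For tracking the centroid alone, the
range $0<\delta<\exp(-\epsilon^2k)$ is not settled. The constants are not
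optimized, and the results do not cover small $k$, tolerances below
$K_0a/k$, or agents near the boundary of the domain.

\end{document}
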